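# Error Drift in Recursive n-ℓ₁ Minimization With Dominant Priors: A Linear Measurement Barrier and the Exact Lifetime Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online n-ℓ₁ minimization reconstructs an $n$-pixel foreground from $m$ fresh Gaussian measurements, using its own last $J$ outputs as priors. Its known error bound covers one frame. We determine how long such a bound survives when the priors dominate the penalty. We assume that $J$ is fixed, that the background estimate has a constant error, and that $\log^2(n/m)\le m\le\delta_0n$ for a small constant $\delta_0$. The weights are set before the current matrix is drawn and are close to a nonincreasing, tie-free profile $\beta$ that gives no weight to the sparsity term. If the background error exceeds $\lambda/m$ on $2m$ pixels, where $\lambda$ is the regularization parameter, the mean reconstruction error grows exponentially, even in a static scene. Hence no fixed $\lambda$ gives stability against all background errors in this range of $m$. For static scenes we prove matching bounds on the time scale of the drift, which is $(n/m)^{\kappa(\beta)+o(1)}$ with an explicit exponent. The exponent is at most $(J-1)(J-2)/(6J)$, with equality for equal weights and odd $J$.**

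***Index Terms*—Compressed sensing, prior information, online robust PCA, stability, median filter.**

RECURSIVE compressed sensing saves measurements by assuming that the next signal resembles those already recovered. Luong *et al.* [1] use this idea for foreground-background separation, with a penalty that sums weighted ℓ₁ distances to several earlier foregrounds. Their Theorem III.1 bounds the foreground error by a multiple of the background error, given a number of measurements governed by the sparsity of the differences from the priors. With exact priors and a motionless foreground, that number is $O(\log n)$.

In operation, the priors are earlier outputs and contain earlier errors. This paper asks how far the one-frame guarantee can be extended in time, and what additional priors contribute.

**Problem definition.** At time $t\ge1$ we observe $y_t=\Phi_t(x_t+v_t)$. The matrices $\Phi_t\in\mathbb R^{m\times n}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries, and the foregrounds $x_t$ are deterministic. The decoder has a background estimate whose error $r=v_t-\hat v_t$ is a fixed vector, such as an illumination offset. It starts from exact priors, $\hat x_t=x_t$ for $t\le0$, and computes

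$$
\hat x_t\in\arg\min_x\ \frac12\|\Phi_t(x+\hat v_t)-y_t\|_2^2+\lambda\sum_{j=0}^J\sum_{i=1}^n\omega_{tji}\,|x_i-z_{tji}|,\tag{1}
$$

where $\lambda>0$, $z_{t0}=0$ and $z_{tj}=\hat x_{t-j}$. This is Problem (15) of [1] with its outputs fed back. Any measurable choice of minimizer is allowed. We study the error of the reconstructed frame,

$$e_t=(\hat x_t+\hat v_t)-(x_t+v_t).$$

The foreground error is $e_t+r$, and $e_t=-r$ for $t\le0$.

**Relation to prior work.** The bounds in [1], [2] treat a single frame. Mota *et al.* [3] prove a multi-frame guarantee for noiseless ℓ₁-ℓ₁ minimization and explain why their argument does not extend to noisy data. Time-invariant error bounds are known when the decoder feeds back a support estimate [4] or penalizes the prediction error quadratically [5]; see the review [6].

For one frame, ℓ₁ interpolation amplifies a dense error by at most a constant [7], and the error caused by fitting noise is known sharply [8]. Neither result decides whether errors accumulate under feedback. We know of no earlier divergence theorem for (1) in a static scene, or of an earlier determination of how the drift time depends on $J$.

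Our proofs borrow several tools. Threshold decomposition and the associated binary Markov chains come from median filtering [9]–[11]. Adding costs along an escape path is the viewpoint of Freidlin and Wentzell [12]. Freezing coordinates is related to leave-one-out [13] and primal-dual witness [14] arguments. Lemma A.1(a) is a form of Gluskin's inradius estimate [15], and the one-frame bound (9) follows [7].

**Contributions.** Under the assumptions in the abstract, made precise in Section II-A, we prove the following.

1. In a static scene, the error stays below $C\|r\|_2$ for $(n/m)^{\kappa-\varepsilon}$ frames with high probability, for every $r$ and $\lambda$.
2. In a static or slowly changing scene, a background error above $\lambda/m$ on $2m$ unchanging pixels starts an exponential drift with doubling time at most $\lceil(n/m)^{\kappa+\varepsilon}\rceil$. This holds for $m$ up to a constant fraction of $n$.
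3. The results transfer to the adaptive weights of [1, Theorem III.1] in two model scenes, while the errors are small relative to the smoothing parameter of those weights.

The main new ingredient is a two-sided estimate, sharp in the exponent, for the probability that the decoder overrules the weighted majority of its priors at one pixel.

**Outline.** Section I collects background. Section II analyzes one frame, and Section III states the limits over time. Section IV treats adaptive weights, and Section V concludes. The longer proofs are in the appendices.

## I. Background

The weights analyzed in [1, Theorem III.1 and footnote 5] are computed from the true foreground and the priors. With $d_{ji}=|x_{ti}-z_{tji}|$ and a smoothing parameter $\epsilon_w>0$, they are $\omega_{tji}=\beta_j^*w_{ji}$, where

$$
w_{ji}=\frac{n(d_{ji}+\epsilon_w)^{-1}}{\sum_l(d_{jl}+\epsilon_w)^{-1}},\qquad
\beta_j^*\propto\Big(\epsilon_w+\sum_iw_{ji}d_{ji}\Big)^{-1},\qquad\sum_{j=0}^J\beta_j^*=1.\tag{2}
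$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi_i$ for column $i$ of $\Phi$, and

$$\delta=m/n,\qquad L=\log(1/\delta),\qquad\theta=\sqrt{2L}.$$

We use three standard Gaussian estimates (see [16] for the first and third).

- **(G1)** An $m\times k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+s$ with probability at most $e^{-s^2/2}$.
- **(G2)** A standard Gaussian vector in $\mathbb R^k$ has norm below $s\sqrt k$ with probability at most $(s\sqrt e)^k$.
- **(G3)** There is an absolute constant $C$ such that, if $m\ge Ck\log(en/k)$, then with probability at least $1-2e^{-m/C}$ every $k$-sparse $d$ satisfies $\frac m2\|d\|^2\le\|\Phi d\|^2\le\frac{3m}2\|d\|^2$.

## II. One Frame of the Recursion

### A. Problem Statement

A *profile* is a vector $\beta_1\ge\dots\ge\beta_J>0$ with sum one that is tie-free, meaning

$$\gamma:=\min_{S\subseteq\{1,\dots,J\}}\Big|\frac12-\sum_{j\in S}\beta_j\Big|>0.$$

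Equal weights form a profile when $J$ is odd. Put $B_0=0$ and $B_k=\beta_1+\dots+\beta_k$, and define

$$\kappa=\kappa(\beta)=\sum_{k=1}^J\big(\max\{1-2B_k,0\}\big)^2.\tag{3}$$

Pixel $i$ is *quiet* at time $t$ if $x_{ti}=x_{t-1,i}=\dots=x_{t-J,i}$. The scene is *static* if no pixel ever changes. It is *slow* if at least $n/2$ pixels never change and, at each time, at most $m/8$ pixels are not quiet.

The weights $\omega_{tji}\ge0$ satisfy $\sum_j\omega_{tji}>0$. They may depend on the true scene and on $\Phi_1,\dots,\Phi_{t-1}$, but not on $\Phi_t$. They are *$\eta$-close to $\beta$* if, at every time, every quiet pixel satisfies

$$\omega_{t0i}+\sum_{j=1}^J|\omega_{tji}-\beta_j|\le\eta.\tag{4}$$

Throughout, we assume (4), a slow scene, and $m\ge L^2$. We take $\delta$ and $\eta$ sufficiently small in terms of $\beta$ and the parameter $\varepsilon$ of Section III. The symbol $o(1)$ denotes a term that tends to zero as $(\delta,\eta)\to0$, uniformly in everything except $\beta$ and $\varepsilon$.

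An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cm}$. Since $m\ge L^2$, this is eventually smaller than any fixed power of $\delta$.

### B. The Decoder as a Noisy Median Filter

Let $\mu_{ti}$ be the $\beta$-weighted median of $e_{t-1,i},\dots,e_{t-J,i}$. It is unique because $\gamma>0$. A quiet pixel is *settled* if these $J$ errors coincide. For a level $\zeta$, define the *window* and its mass by

$$b_{ti}(\zeta)=\big(\mathbf 1\{e_{t-j,i}>\zeta\}\big)_{j=1}^J,\qquad\pi(b)=\sum_j\beta_jb_j.$$

Then $\mu_{ti}>\zeta$ exactly when $\pi(b_{ti}(\zeta))>1/2$. We say that the vote is *overruled* if $\mathbf 1\{e_{ti}>\zeta\}\ne\mathbf 1\{\mu_{ti}>\zeta\}$.

For $a>0$, consider two conditions on the state before frame $t$.

- **(H1)** At least $m$ quiet pixels $l$ have $|\mu_{tl}|\ge a$.
- **(H2)** At most $m\delta^{-\gamma^2/4}$ quiet pixels are unsettled, and $\lambda\le ma$.

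**Proposition II.1.** *Condition on the frames before $t$. Let $i$ be quiet, let $\pi=\pi(b_{ti}(\zeta))$, and let $P$ be the probability that this vote is overruled.*

1. *If $\zeta\ge0$ and $\pi<1/2$, then $P\le\delta^{(1-2\pi)^2-o(1)}$.*
2. *If (H1) holds and $|\zeta|\le2a$, the same bound holds for every value of $\pi$.*
3. *If (H1) and (H2) hold, $|\zeta|\le2a$, and $\pi<1/2$, then $P\ge\delta^{(1-2\pi)^2+o(1)}$.*

*The same statements hold with all errors replaced by their negatives.*

*Proof:* See Appendix A. ∎

This explains (3). A first false value appears at a given pixel with probability about $\delta$. To become the median, it must be followed by further false values, and after $k$ of them the next has probability about $\delta^{(1-2B_k)^2}$. Once it is the median, the priors protect it just as they protected the correct value.

## III. Performance Limits Over Time

Fix a profile $\beta$ and $0<\varepsilon\le1/2$. There are constants $\eta,\delta_0,c>0$ depending only on $(\beta,\varepsilon)$, and $C_0$ depending only on $\beta$, for which the next three results hold. Each assumes that the weights are $\eta$-close to $\beta$ and that

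$$\log^2(n/m)\le m\le\delta_0n.\tag{5}$$

### A. How Long the Guarantee Lasts

**Theorem III.1.** *In a static scene, for every $r$ and every $\lambda>0$, with probability at least $1-\delta^c$,*

$$\|e_t\|\le C_0\|r\|\qquad\text{for all }1\le t\le(n/m)^{\kappa-\varepsilon}.$$

*Proof:* See Appendix B. ∎

### B. Exponential Drift

**Theorem III.2.** *Let the scene be slow. Suppose that $|r_i|>a$ on at least $2m$ pixels that never change, and that $0<\lambda\le ma$. Put $T=\lceil(n/m)^{\kappa+\varepsilon}\rceil$. For every integer $\ell\ge1$, with probability at least $(1-\delta^c)^\ell$, at least $2m$ entries of $e_{\ell T}$ exceed $2^\ell a$ in magnitude. In particular,*

$$\mathbb E\|e_{\ell T}\|\ge(3/2)^\ell a\sqrt{2m}.$$

*Proof:* See Appendix B. ∎

Thus, for every fixed $\lambda$, some constant background error makes $\sup_t\mathbb E\|e_t\|$ infinite. Among measurement counts $m\ge\log^2(n/m)$, stability against all background errors requires $m>\delta_0n$, however sparse the foreground is.

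The condition on $\lambda$ keeps the decoder from freezing. In a static scene the estimate never moves while $\|\Phi_t^{\mathsf T}\Phi_tr\|_\infty<(1-\eta)\lambda$. If $r$ has exactly $2m$ nonzero entries, each of magnitude $2a$, this norm is typically of order $ma\sqrt{\log n}$.

### C. The Value of Multiple Priors

**Corollary III.3.** *Let the scene be static. Suppose that $r$ has at least $2m$ nonzero entries, all of magnitude $2a$, and that $0<\lambda\le ma$. With probability at least $1-\delta^{c/2}$, the first time $t_*$ at which $\|e_t\|>C_0\|r\|$ satisfies*

$$(n/m)^{\kappa-\varepsilon}\le t_*\le(n/m)^{\kappa+2\varepsilon}.$$

*Every profile obeys*

$$\kappa(\beta)\le\kappa_J:=\frac{(J-1)(J-2)}{6J}.$$

*Equal weights attain this value for odd $J$, and it is the supremum over profiles for every $J$.*

*Proof:* The lower bound on $t_*$ is Theorem III.1. Since $\|r\|\le2a\sqrt n$, the upper bound follows from Theorem III.2 with $\ell=O(L)$.

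Nonincreasing weights satisfy $B_k\ge k/J$. Hence

$$\kappa(\beta)\le J^{-2}\sum_{1\le k<J/2}(J-2k)^2=J^{-2}\binom J3=\kappa_J,$$

with equality for equal weights. For even $J$, profiles come arbitrarily close to equal weights, and (3) is continuous. ∎

## IV. Application to the Adaptive Weights

We apply rule (2) to two scenes. In both, every $x_t$ has $s_0\le n/2$ nonzero entries, each of magnitude at least $\epsilon_w$. The constant $\chi>0$ is chosen below.

- **Scene S** is static, with $J$ odd and $s_0\ge1/\chi$. Its profile is $\beta_j=1/J$.
- **Scene M** is slow. Exactly $k$ pixels change per frame, each by $\pm\epsilon_w$, and none changes twice within $J$ frames. Here $1/\chi\le k\le\chi s_0$, and the profile is $\beta_j\propto1/j$.

The second profile is tie-free. Exactly one $j\le J$ is divisible by the largest power of two not exceeding $J$, so no sum $\sum_j\pm1/j$ vanishes.

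**Corollary IV.1.** *For each scene there is $\chi>0$, depending only on $J$ and $\varepsilon$, with the following property. Use the weights (2), assume (5), and let $\|r\|\le\chi\epsilon_w/\sqrt n$.*

1. *In Scene S, the conclusion of Theorem III.1 holds.*
2. *In either scene, if $r$ and $\lambda$ satisfy the conditions of Theorem III.2, then for every $\ell\ge1$, with probability at least $(1-\delta^c)^\ell$,*

$$\max_{t\le\ell T}\|e_t\|\ge\min\big\{2^\ell a\sqrt{2m},\ \chi\epsilon_w/\sqrt n\big\}.$$

*Proof:* Put $N_j=\sum_id_{ji}/(d_{ji}+\epsilon_w)$. Substitution in (2) gives

$$\omega_{tji}=\frac1Z\cdot\frac{\epsilon_w}{d_{ji}+\epsilon_w}\cdot\frac1{N_j+1-N_j/n},\qquad Z=\sum_{j=0}^J\frac{1-N_j/n}{N_j+1-N_j/n}.$$

Suppose that the last $J$ foreground errors have ℓ₁ norm at most $(C_0+2)\chi\epsilon_w$. For $j\ge1$, quiet pixels then have $d_{ji}=O(\chi\epsilon_w)$. Moreover, $N_j=O(\chi)$ in Scene S, and $N_j=jk/2+O(\chi)$ in Scene M. In both scenes $N_0\ge s_0/2$. The left side of (4) is therefore $O(\chi)$, which is at most $\eta$ for small $\chi$.

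Modify the recursion by switching to the weights $(0,\beta_1,\dots,\beta_J)$ after the first foreground error whose ℓ₁ norm exceeds $(C_0+2)\chi\epsilon_w$. The theorems apply to the modified recursion. The two recursions agree up to and including that frame, where

$$\|e_t\|>(C_0+1)\chi\epsilon_w/\sqrt n>C_0\|r\|.$$

Both claims follow. ∎

The ceiling $\chi\epsilon_w/\sqrt n$ does not depend on $r$, so scaling $r$ and $\lambda$ down permits any number of doublings. We make no claim above the ceiling, where rule (2) may select different weights.

For comparison, exact priors in Scene S give $\beta_0^*s_0\le2/J$, and [1, Theorem III.1] asks for only $O(\log n)$ measurements. Table I lists the exponents. For Scene M they are upper bounds on the exponent of the drift time.

**TABLE I. Values of $\kappa$**

| $J$ | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| Scene S | $0$ | $1/9$ | $2/5$ | $5/7$ |
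| Scene M | $0$ | $0$ | $(17/137)^2$ | $(83/363)^2$ |

## V. Conclusion

When the priors dominate, recursive n-ℓ₁ minimization acts as a median filter whose rare mistakes become protected by later votes. For the weights and measurement range considered here, a static scene keeps a constant-factor guarantee for $(n/m)^{\kappa-o(1)}$ frames. Under the background errors of Corollary III.3, this exponent cannot be improved. Additional priors delay the drift, but no fixed number of them prevents it.

We have not analyzed a joint update of the background, a substantial weight on the sparsity term, or weights recomputed from the current measurements.

## Appendix A: The Probability of an Overruled Vote

**Supporting results.** Put $q=\lceil m\sqrt{\log L}/L\rceil$. Then $q=o(m)$ and $m/q=o(\theta^2)$.

**Lemma A.1.** *Fix an index set $I$, a vector $\mu$, and a constant $0<\alpha\le1$. Each statement below holds w.o.p., simultaneously for all vectors $p$, $e$, $d$.*

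*(a) If $|I|\ge n/4$, then $\max_{i\in I}|\phi_i^{\mathsf T}p|\ge(1-o(1))\theta\|p\|$.*

*(b) If $|I|\le m\delta^{-\alpha}$, fewer than $q$ indices in $I$ have $|\phi_i^{\mathsf T}p|>(\sqrt\alpha+o(1))\theta\|p\|$.*

*(c) Fewer than $\lceil m\delta^{-\alpha}\rceil$ indices have $|\phi_i^{\mathsf T}p|>(\sqrt{1-\alpha}+o(1))\theta\|p\|$.*

*(d) Let $|I|\le m/8+1$, and let $\mu$ have $m$ entries of magnitude at least $a$. If $e$ differs from $\mu$ in at most $2q$ entries outside $I$, then $\|\Phi e\|\ge L^{-1/4}ma$.*

*(e) $\sqrt m\,\|d\|\le C(\|\Phi d\|+\theta\|d\|_1)$.*

*Proof:* (a) Let $s=\theta-L^{1/4}$. For large $L$, a standard normal variable exceeds $s$ with probability at least $4\delta L^2$. By the Chernoff bound, a fixed unit vector $p$ has $m$ indices in $I$ with $|\phi_i^{\mathsf T}p|\ge s$, except with probability $e^{-mL^2/8}$.

Take a union bound over a $\sqrt\delta$-net of the sphere with at most $(3/\sqrt\delta)^m\le e^{mL}$ points. By (G1), $\|\Phi\|\le3\sqrt n$ w.o.p. Moving from a net point to a nearby unit vector then changes $\Phi^{\mathsf T}p$ by at most $3\sqrt m$ in norm. One of the $m$ large entries therefore changes by at most $3$.

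(b), (c) Apply (G1) and a union bound to all $k$-subsets $A$ of a set of at most $N$ columns. With probability at least $1-e^{-m/2}$, they all satisfy

$$\|\Phi_A\|\le2\sqrt m+\sqrt k\big(1+\sqrt{2\log(eN/k)}\big).$$

The $k$th largest value of $|\phi_i^{\mathsf T}p|$ in that set is at most $\|p\|/\sqrt k$ times this bound. Take $(N,k)=(m\delta^{-\alpha},q)$ for (b), and $(N,k)=(n,\lceil m\delta^{-\alpha}\rceil)$ for (c).

(d) Fix $A\supseteq I$ with $|A\setminus I|\le2q$. Then $|A|\le m/4$ and $\|\mu_{A^c}\|\ge a\sqrt m/2$. If $e$ agrees with $\mu$ outside $A$, then $\|\Phi e\|$ is at least the distance from $\Phi_{A^c}\mu_{A^c}$ to the range of $\Phi_A$.

This distance is distributed as $\|\mu_{A^c}\|$ times the norm of a standard Gaussian vector of dimension $m-|A|$. By (G2), it is below $L^{-1/4}ma$ with probability at most $(CL^{-1/4})^{m/2}$. There are only $\exp(O(m\sqrt{\log L}))$ choices of $A$, so a union bound applies.

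(e) Use (G3) with $k=\lceil cm/L\rceil$ for a small absolute constant $c$. Split $d$ into blocks $d^0,d^1,\dots$ of $k$ entries in decreasing magnitude. Then $\sum_{l\ge1}\|d^l\|\le\|d\|_1/\sqrt k$, and

$$\sqrt{m/2}\,\|d^0\|\le\|\Phi d\|+\sqrt{3m/(2k)}\,\|d\|_1.$$

Adding the bounds on the blocks proves (e). ∎

**Optimality conditions.** Condition on the past and drop the index $t$. In error coordinates, (1) minimizes $\|\Phi e\|^2/(2\lambda)+g(e)$, where $g(e)=\sum_ig_i(e_i)$ is convex and coercive.

For a quiet pixel, $g_i$ is $(1+\eta)$-Lipschitz, and its right derivative satisfies

$$\big|g_i'(\zeta+)-\big(1-2\pi(b_i(\zeta))\big)\big|\le\eta.\tag{6}$$

Taking $\eta\le\gamma$ gives $[-\gamma,\gamma]\subseteq\partial g_i(\mu_i)$. For a settled pixel, $[-1+\eta,1-\eta]\subseteq\partial g_i(\mu_i)$.

Put $p=-\Phi e/\lambda$ and $u=\Phi^{\mathsf T}p$. A vector $e$ is optimal exactly when $u_i\in\partial g_i(e_i)$ for all $i$. Consequently,

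$$e_i=\mu_i\quad\text{if $i$ is quiet and }|u_i|<\gamma,\ \text{ or if $i$ is settled and }|u_i|<1-\eta.\tag{7}$$

We also use problems in which some coordinates are *frozen* at prescribed values. The same conditions then apply to the remaining coordinates. In every case $p$ is unique, because the data term is strictly convex in $\Phi e$.

**Lemma A.2.** *There are deterministic $\nu_\pm=(1\pm o(1))/\theta$ such that, with at most one coordinate frozen, $\|p\|\le\nu_+$ w.o.p. Under (H1) and (H2), also $\|p\|\ge\nu_-$ w.o.p.*

*Proof:* Quiet, unfrozen pixels have $|u_i|\le1+\eta$, so Lemma A.1(a) gives the upper bound.

Choose $\nu_-$ so that the threshold in Lemma A.1(b), with $\alpha=1$ and $\|p\|=\nu_-$, is below $1-\eta$. Suppose that $\|p\|<\nu_-$. By (7), fewer than $q$ settled, unfrozen pixels leave their medians. Lemma A.1(b) with $\alpha=\gamma^2/4$ gives the same count for the unsettled quiet pixels.

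Now apply Lemma A.1(d), with $I$ consisting of the frozen pixel and those that are not quiet. It gives $\|p\|=\|\Phi e\|/\lambda\ge L^{-1/4}>\nu_-$, a contradiction. ∎

***Proof of Proposition II.1:*** Freeze $e_i=\zeta$, and let $V(\zeta)$ be the optimal value without the term $g_i$. From now on, $p$ and $u$ refer to this frozen problem. Write $H(\zeta)=u_i$.

The function $V$ is convex. Holding the other coordinates fixed gives

$$V(\zeta+s)\le V(\zeta)-sH(\zeta)+s^2\|\phi_i\|^2/(2\lambda)\qquad(s\in\mathbb R).$$

Hence $V'=-H$, and $H$ is nonincreasing.

Let $\sigma=g_i'(\zeta+)$. By (6), $\gamma\le|\sigma|\le2$ and $\sigma^2=(1-2\pi)^2+o(1)$. The actual error at pixel $i$ minimizes $V+g_i$, whose right derivative at $\zeta$ is $\sigma-H(\zeta)$. Therefore

$$e_i>\zeta\ \Rightarrow\ H(\zeta)\ge\sigma,\qquad e_i\le\zeta\ \Rightarrow\ H(\zeta)\le\sigma.\tag{8}$$

*1) Outward crossings.* Here $\sigma>0$, and an overruled vote implies $H(0)\ge H(\zeta)\ge\sigma$. When $e_i$ is frozen at zero, $p$ is independent of $\phi_i$. Thus $H(0)$ is conditionally $\mathcal N(0,\|p\|^2)$, and Lemma A.2 gives

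$$P\le e^{-\sigma^2/(2\nu_+^2)}+Ce^{-cm}\le\delta^{\sigma^2-o(1)}.$$

*2) Crossings in either direction.* For $\zeta\ne0$, the vector $p$ depends on $\phi_i$. We restore independence by mixing $\phi_i$ with columns that already carry large errors.

Let $h=\lceil\sqrt L\rceil$ and $\rho=9\sqrt h\,\nu_+=o(1)$. Among the pixels in (H1) other than $i$, choose $M=\lfloor m/(2h)\rfloor\ge m/(4h)$ disjoint groups $R$ of size $h$. Define

$$E_R=\{\|u_R\|\le\rho,\ \|p\|\le\nu_+\}.$$

By (G1) and Lemma A.2, w.o.p. $\|p\|\le\nu_+$ and $\sum_R\|u_R\|^2\le9m\nu_+^2$. On this event, which we call $\mathcal G$, at least half of the events $E_R$ occur.

Fix $R$, and freeze $A=\{i\}\cup R$ at $f=(\zeta,\mu_R)$. Let $\tilde p$ be the resulting dual vector, and put $\tilde u=\Phi_A^{\mathsf T}\tilde p$. We have $\tilde p=p$ in each of two cases:

- On $E_R$, (7) forces $e_R=\mu_R$ in the problem with only $i$ frozen.
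- If $\|\tilde u_R\|_\infty\le\gamma$, a solution with $A$ frozen satisfies the optimality conditions with only $i$ frozen.

Consider the unit vector

$$w=\frac1{\|f\|}\Big(\|\mu_R\|,\ -\zeta\frac{\mu_R}{\|\mu_R\|}\Big)\in\mathbb R^A.$$

It is orthogonal to $f$. Since $|\zeta|\le2a$ and $\|\mu_R\|\ge a\sqrt h$, we have $\|w_R\|\le2/\sqrt h$ and $w_i=1-o(1)$.

The standard Gaussian vector $\Phi_Aw$ is independent of the pair $\big(\Phi_{A^c},\Phi_A(\mathrm{Id}-ww^{\mathsf T})\big)$. This pair determines $\Phi_Af$, hence $\tilde p$, and hence $u^\circ=(\mathrm{Id}-ww^{\mathsf T})\tilde u$. It follows that

$$\tilde u=u^\circ+\|\tilde p\|\,G\,w,$$

where $G$ is standard normal and independent of $(\tilde p,u^\circ)$.

By (8), an overruled vote implies $|H(\zeta)|\ge|\sigma|$. On $E_R$, this gives

$$\nu_+|G|\ge|w^{\mathsf T}\tilde u|\ge w_i|\sigma|-\rho.$$

Since $1\le(2/M)\sum_R\mathbf 1_{E_R}$ on $\mathcal G$, we conclude that

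$$P\le2\Pr\{|G|\ge(|\sigma|-o(1))\theta\}+Ce^{-cm}\le\delta^{\sigma^2-o(1)}.$$

*3) Lower bound.* By Lemma A.2 and averaging, some group $R$ satisfies $\Pr(E_R\cap\{\|p\|\ge\nu_-\})\ge0.45$. Requiring also $|G|\le2$ leaves probability at least $0.4$. On that event $w_i|\tilde u_i|\le2\nu_++\rho$, so $\|u^\circ\|\le\|\tilde u\|\le4\rho$. Hence

$$F=\{\|u^\circ\|\le4\rho,\ \nu_-\le\|\tilde p\|\le\nu_+\}$$

has probability at least $0.4$. It is independent of $G$.

Put $s=(\sigma+5\rho)/(w_i\nu_-)=(\sigma+o(1))\theta$. On $F\cap\{s\le G\le s+1\}$,

$$\tilde u_i>\sigma,\qquad\|\tilde u_R\|\le4\rho+2\nu_+(s+1)/\sqrt h<\gamma.$$

Thus $H(\zeta)=\tilde u_i>\sigma$, and (8) gives $e_i>\zeta$. This event has probability at least $0.4\,(2\pi)^{-1/2}e^{-(s+1)^2/2}=\delta^{\sigma^2+o(1)}$, where $\pi$ in this one expression is the circle constant.

Finally, the substitution $e\mapsto-e$ preserves the data term and all the assumptions. ∎

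## Appendix B: Proofs of the Performance Limits

**Supporting results.** For a bit $\xi$ and a window $b$, write $\xi\cdot b=(\xi,b_1,\dots,b_{J-1})$. Since $\beta$ is nonincreasing, $\pi(0\cdot b)\le\pi(b)$. Complementing the bits gives $\pi(1\cdot b)\ge\pi(b)$.

Appending the majority bit therefore preserves the majority. Applied at all levels, this shows that $e_{ti}=\mu_{ti}$ implies $\mu_{t+1,i}=\mu_{ti}$.

For $\pi(b)<1/2$, let $\varrho(b)=\delta^{(1-2\pi(b))^2-o(1)}$ be the upper bound in Proposition II.1, with one common $o(1)$ term.

**Lemma B.1.** *There is a function $\psi:\{0,1\}^J\to[0,1]$ with $\psi(0)=0$, with $\psi(b)=1$ whenever $\pi(b)>1/2$, and with*

$$\psi_1:=\psi(1,0,\dots,0)\le\delta^{\kappa-o(1)}.$$

*Moreover, let $b\ne0$, and let $\xi$ be a random bit that satisfies $\Pr(\xi=1)\le\varrho(b)$ in case $\pi(b)<1/2$. Then $\mathbb E\psi(\xi\cdot b)\le\psi(b)$.*

*Proof:* Consider the Markov chain that appends a one with probability $\varrho(b)$. Stop it when $b=0$ or $\pi(b)>1/2$, and let $\psi(b)$ be the probability of the second outcome.

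The function $\varrho$ is nondecreasing in each bit. Coupling two chains with common uniform variables shows that $\psi$ is nondecreasing too. The one-step equation for $\psi$ then gives the expectation inequality.

Since $\varrho=o(1)$, the chain stops within any $J$ steps with probability at least $1/2$. Its mean duration from any state is therefore at most $2J$.

Let $k\ge1$ satisfy $B_k<1/2$. A window with $k$ ones has mass at most $B_k$. From such a window, the probability of ever reaching $k+1$ ones is thus at most $2J\delta^{(1-2B_k)^2-o(1)}$. To reach a majority from a single one, the chain must make this passage for every such $k$. The strong Markov property gives the bound on $\psi_1$. ∎

***Proof of Theorem III.1:*** If $r=0$, then $e_t=0$ for all $t$. Assume $r\ne0$.

*1) One-frame bound.* Condition on the past and drop $t$. All pixels are quiet, so

$$\gamma\|d\|_1\le g(\mu+d)-g(\mu)\le2\|d\|_1\qquad\text{for all }d.$$

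By Lemma A.1(a) and linear programming duality, w.o.p. there is a vector $d$ with $\Phi d=-\Phi\mu$ and $\|d\|_1\le2\|\Phi\mu\|/\theta$.

Comparing the minimizer $e$ with $\mu+d$ gives $\|e-\mu\|_1\le4\|\Phi\mu\|/(\gamma\theta)$. Comparing it with $\mu$ gives $\|\Phi e\|\le\|\Phi\mu\|$. Also, $\|\Phi\mu\|\le2\sqrt m\|\mu\|$ w.o.p. Applying Lemma A.1(e) to $e-\mu$ shows that the event

$$\mathcal D_t=\{\|e_t\|\le C_1\|\mu_t\|\}\tag{9}$$

holds w.o.p., where $C_1$ depends only on $\gamma$.

*2) Potential function.* Let $b_{ti}^\pm(\zeta)$ be the windows formed from $\pm e$, and define

$$\Psi_t=\sum_i\sum_\pm\int_{|r_i|}^\infty2\zeta\,\psi\big(b_{ti}^\pm(\zeta)\big)\,d\zeta.$$

Then $\Psi_1=0$. Since $\psi=1$ on majority windows, $\|\mu_t\|^2\le\|r\|^2+\Psi_t$.

Levels whose window is zero at time $t$ contribute at most $\psi_1\|e_t\|^2$ to $\Psi_{t+1}$. By Proposition II.1(1) and Lemma B.1, the other levels contribute at most $\Psi_t$ in conditional expectation. Thus $Y_t=\Psi_t\mathbf 1\{\mathcal D_1\cap\dots\cap\mathcal D_{t-1}\}$ satisfies

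$$\mathbb E[Y_{t+1}\mid\Phi_1,\dots,\Phi_{t-1}]\le Y_t+C_1^2\psi_1(\|r\|^2+Y_t).$$

Stop this process when it first exceeds $\|r\|^2$. By Markov's inequality, the probability of stopping by time $\delta^{-\kappa+\varepsilon}$ is at most

$$2C_1^2\psi_1\delta^{-\kappa+\varepsilon}\le\delta^{\varepsilon-o(1)}.$$

Some $\mathcal D_t$ fails by that time with probability at most $C\delta^{-\kappa}e^{-cm}$. Outside these two events, $\|e_t\|\le\sqrt2\,C_1\|r\|$ throughout. ∎

***Proof of Theorem III.2:*** Put $\alpha=\min\{\varepsilon/2,\gamma^2/8\}$ and $D=\lceil m\delta^{-\alpha}\rceil$. Let $\mathcal K$ be the set of pixels that never change.

Call pixel $i$ *active* in frame $t$ if $e_{ti}\ne\mu_{ti}$. Only active pixels can change their medians, and a quiet pixel that was inactive in the last $J$ frames is settled. Let $S_t$ be the event that each of the frames $t-J,\dots,t-1$ has at most $2D$ active pixels. Under $S_t$, at most $2JD\le m\delta^{-\gamma^2/4}$ quiet pixels are unsettled.

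A pixel of $\mathcal K$ is *locked beyond $\zeta$* at time $t$ if its errors in frames $t-J,\dots,t-1$ are all above $\zeta$ or all below $-\zeta$. Call time $t$ *$a$-good* if $S_t$ holds and at least $2m$ pixels are locked beyond $a$. Time $1$ is $a$-good. It suffices to prove the following claim and apply it at the levels $a,2a,4a,\dots$

**Claim.** *If $\lambda\le ma$ and time $t_0$ is $a$-good, then time $t_0+T$ is $2a$-good with conditional probability at least $1-\delta^c$.*

Fix a set $\mathcal R$ of $2m$ pixels locked beyond $a$ at time $t_0$. Let $\tau$ be the first $t\ge t_0$ at which $S_t$ fails or fewer than $3m/2$ pixels of $\mathcal R$ have $|\mu_{ti}|>a$. Whether $t<\tau$ is known before frame $t$. Both (H1) and (H2) hold for $t_0\le t<\tau$.

*1) Few pixels are active.* Call a frame *tame* if at most $2D$ pixels are active, of which at most $q$ lie in $\mathcal R$. We show that under $S_t$, frame $t$ is tame w.o.p.

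By Lemma A.2, $\|p\|\le\nu_+$ w.o.p. Lemma A.1(c) and (7) then show that fewer than $D$ settled pixels are active. The union of $\mathcal R$ and the unsettled quiet pixels has size at most $2m+2JD\le m\delta^{-\gamma^2/4}$. By Lemma A.1(b) and (7), fewer than $q$ of its members are active. The total is at most $D+q+m/8\le2D$. In particular, $S_t$ implies $S_{t+1}$ w.o.p.

*2) Locked errors persist.* Suppose that pixel $i$ is locked beyond $\zeta\in\{a,2a\}$ at a stopping time $t_1\in[t_0,t_0+T]$. By symmetry, take its errors to be positive.

Form the windows $\bar b_t$ from the complemented bits $\mathbf 1\{e_{ti}\le\zeta\}$, so that $\bar b_{t_1}=0$. By Proposition II.1(2) and Lemma B.1, before $\tau$ the conditional mean increase of $\psi(\bar b_t)$ per frame is at most $\psi_1\varrho(0)\le\delta^{1+\kappa-o(1)}$. Optional stopping gives, conditionally on the past at $t_1$,

$$\Pr\{\mu_{ti}\le\zeta\text{ for some }t_1\le t\le\min(\tau,t_0+T)\}\le T\delta^{1+\kappa-o(1)}\le\delta^{1/3}.\tag{10}$$

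Apply (10) to the pixels of $\mathcal R$, and use Markov's inequality and Step 1. This yields

$$\Pr(\tau\le t_0+T)\le4\delta^{1/3}+CTe^{-cm}\le5\delta^{1/3}.\tag{11}$$

Call the pixel *lost* if $\tau>t_0+T$ but the pixel is not locked beyond $\zeta$ at time $t_0+T$. In that case, either the event in (10) occurs or its vote at level $\zeta$ was overruled in one of the last $J$ frames. Its conditional probability of being lost is therefore at most

$$\delta^{1/3}+J\delta^{4\gamma^2-o(1)}.\tag{12}$$

*3) Larger errors become locked.* Starting at $t_0$, form $\lfloor T/J\rfloor$ consecutive blocks of $J$ frames. A pixel of $\mathcal K$ is *captured* in a block if all of the following hold:

- every frame of the block is tame;
- the pixel is active in the first frame;
- it is locked beyond $2a$ just after the block;
- it was not captured in an earlier block.

At most $2D$ pixels are captured per block. Call a block *open* if it starts before $\tau$ and fewer than $4m$ pixels were captured before it.

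Fix an open block and an uncaptured pixel $i\in\mathcal K$. By symmetry, assume that its median is at most zero when the block starts. Suppose that the first $k<J$ frames are tame and have $e_{ti}>2a$. Then (H2) still holds, and so does (H1), because $3m/2-Jq\ge m$. The window at level $2a$ now has mass at least $B_k$.

Use Proposition II.1(3) if this mass is below $1/2$, and Proposition II.1(2) otherwise. Together with Step 1, they show that the next frame is tame and has $e_{ti}>2a$ with probability at least

$$\delta^{(\max\{1-2B_k,0\})^2+o(1)}.$$

Multiplying over $k=0,\dots,J-1$, we find that pixel $i$ is captured with probability at least $\delta^{1+\kappa+o(1)}$. The number $X$ of captures in an open block thus satisfies

$$0\le X\le2D,\qquad\mathbb E[X\mid\text{past}]\ge(n/2-4m)\,\delta^{1+\kappa+o(1)}=m\delta^{\kappa+o(1)}.$$

Since $e^{-s}\le1-s/2$ on $[0,1]$, it follows that $\mathbb E[e^{-X/(2D)}\mid\text{past}]\le e^{-\Lambda}$ for a deterministic $\Lambda=\delta^{\kappa+\alpha+o(1)}$. The product of $e^{\Lambda-X/(2D)}$ over the open blocks therefore has mean at most one.

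If $\tau>t_0+T$ and fewer than $4m$ pixels are captured in total, then every block is open and this product is at least $\exp(\Lambda\lfloor T/J\rfloor-2)$. That event has probability at most

$$\exp\big(2-\delta^{-\varepsilon/2+o(1)}\big)\le\delta.\tag{13}$$

*4) Completion.* Apply (12), with $\zeta=2a$, to each of the first $4m$ captured pixels. By Markov's inequality, more than $2m$ of them are lost with probability at most twice the bound (12).

Outside this event and the events in (11) and (13), $S_{t_0+T}$ holds and at least $2m$ pixels are locked beyond $2a$ at time $t_0+T$. This proves the Claim with $c=\min\{\gamma^2,\varepsilon/2\}$.

Iterating the Claim shows that time $1+\ell T$ is $2^\ell a$-good with probability at least $(1-\delta^c)^\ell$. The bound on the mean follows by choosing $\delta_0$ so that $\delta_0^c\le1/4$. ∎
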